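# OPTIMAL DETERMINISTIC STATIONARY POLICIES IN MULTICHAIN VECTOR-VALUED MARKOV DECISION PROCESSES: EXACT CONDITIONS AND ENUMERATION

Claude

*Autonomous unpublished manuscript*

We consider finite Markov decision processes with vector-valued average reward and call a policy optimal if it is nondominated from every initial state. We give systems of linear inequalities that are necessary and sufficient for a deterministic stationary policy to be optimal. For rational data, we then ask when all such policies can be listed in time polynomial in the input and output sizes. This is possible, for any number of objectives, if each deterministic stationary policy has at most two ergodic sets. With three ergodic sets it is impossible unless P = NP, even for two objectives and two actions. The deterministic stationary policies that are optimal for one positive weight vector from all states can be listed with polynomial delay and space under any chain structure.

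## 1. INTRODUCTION

A basic problem for average reward, vector-valued Markov decision processes (VMDPs) is to find every deterministic stationary policy that is nondominated from all initial states. Thomas [18] and Wakuta and Togawa [21] treated completely ergodic models. Durinovic, Lee, Katehakis, and Filar [6] treated multichain models for a fixed initial distribution. Wakuta [20] took up the multichain problem for all initial states at once. He obtained a necessary condition and a sufficient condition, both in terms of linear inequalities, and showed that they differ. His exact condition has one inequality for each policy not yet discarded, and his algorithm stops only after classifying every deterministic stationary policy.

Later, Brázdil, Brožek, Chatterjee, Forejt, and Kučera [5] proved that nondominance of a given vector from a given state is decidable in polynomial time. Thus a single policy can be tested efficiently, although this does not say how to find the policies that pass. Li, Ju, and Shroff [12] traversed the Pareto front of a discounted model by changing one action at a time. Mifrani and Noll [14] enumerated efficient policies over a finite horizon, and Luo and Pappas [13] described the vertices and edges of the average cost front in the unichain case. These three papers fix the initial distribution, so each policy needs only one weight vector. In Wakuta's problem, the weight vector may depend on the initial state.

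Our aim is to close the gap in Wakuta's characterization and to determine what this dependence costs. Let $\kappa$ be the largest number of ergodic sets of a deterministic stationary policy. We prove the following for such policies, assuming rational data in the statements about running time.

1. Optimality is equivalent to the solvability of one linear system of polynomial size per state. Each optimal policy is pieced together from policies that need a single weight vector. One piece suffices if $\kappa=1$, and two suffice if $\kappa=2$ (Theorems 3.1, 3.2, and 4.1).
2. In every model, the optimal policies that need one weight vector can be listed with polynomial delay and space. Those that need at most two can be listed in output-polynomial time. These bounds therefore apply to all optimal policies when $\kappa=1$ and $\kappa=2$, respectively (Theorem 5.1).
3. Unless P = NP, there is no output-polynomial algorithm for three weight vectors, nor for $\kappa=3$ (Theorem 6.1).

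The linear systems come from the scalar theory of Hordijk and Kallenberg [7,10], and the polynomial test they provide is already implied by [5]. The main contributions are the bound on the number of pieces and statements 2 and 3, which to our knowledge are new. The first algorithm uses the reverse search of Avis and Fukuda [2], which Jones and Maciejowski [9] applied to parametric linear programs. For output-sensitive complexity in multiobjective optimization, see Bökler, Ehrgott, Morris, and Mutzel [4].

## 2. DEFINITIONS AND PRELIMINARIES

A VMDP has states $S=\{1,\dots,N\}$, finite action sets $A(i)$, transition probabilities $p(j|i,a)$, and rewards $r(i,a)\in\mathbb R^m$. Vector inequalities are componentwise. For a policy $\pi$, possibly randomized and history dependent, $\phi_\pi(i)$ is the componentwise lower limit of the expected average rewards from state $i$. It is *nondominated* if no policy $\pi'$ satisfies $\phi_{\pi'}(i)\ge\phi_\pi(i)$ and $\phi_{\pi'}(i)\ne\phi_\pi(i)$.

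We identify the deterministic stationary policies with the set $F$ of maps $f$ such that $f(i)\in A(i)$ for all $i$.

DEFINITION 2.1: *A policy $f\in F$ is optimal if $\phi_f(i)$ is nondominated for every $i\in S$. The set of these policies is $G$.*

Let $P(f)$ be the transition matrix of $f$, $P^*(f)=(p^*_{ij}(f))$ its Cesàro limit, and $r_f(i)=r(i,f(i))$. Then
$$\phi_f=P^*(f)r_f=P(f)\phi_f=P^*(f)\phi_f .$$
A set of states is *$f$-closed* if the chain $P(f)$ cannot leave it. The *ergodic sets* of $f$ are its minimal nonempty closed sets. We write $S(f,i)$ for the states reachable from $i$ under $f$, and $S(i)$ for those reachable under some policy. Both sets contain $i$.

A *weight* is a vector $c\in\mathbb R^m$ with positive components. Put
$$J_c(i)=\max_{g\in F}\langle c,\phi_g(i)\rangle,\qquad W_f(i)=\{\text{weights }c:\ \langle c,\phi_f(i)\rangle=J_c(i)\}.$$
The function $J_c(i)$ is continuous in $c$, and $W_f(i)$ is a convex cone. When $f$ is understood, we say that $c$ *serves* $i$ if $c\in W_f(i)$. Let $O(c)$ be the set of $f\in F$ for which $c$ serves every state. We use two known results.

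PROPOSITION 2.1 ([20, Props. 2.1, 2.2, and 3.1]): *For $f\in F$, the value $\phi_f(i)$ is nondominated if and only if $W_f(i)\ne\emptyset$.*

PROPOSITION 2.2 ([3,7], [10, Sect. 4.2]): *For each weight $c$, the set $O(c)$ is nonempty. There is a vector $y$ such that $z=J_c$ and $y$ satisfy*
$$z_j\ge\sum_l p(l|j,a)z_l, \tag{2.1}$$
$$z_j+y_j\ge\langle c,r(j,a)\rangle+\sum_l p(l|j,a)y_l \tag{2.2}$$
*for all $j\in S$ and $a\in A(j)$. For rational data, linear programming yields a member of $O(c)$ in polynomial time.*

DEFINITION 2.2: *The set $G_k$ consists of the policies $f\in F$ for which there are $k$ weights, not necessarily distinct, such that each state is served by one of them.*

By Proposition 2.1,
$$\bigcup_c O(c)=G_1\subset G_2\subset\dots\subset G_N=G.$$
The set $G_1$ is called $\Pi_D^*$ in [20]. It is also the set of $f\in F$ that are nondominated for any one fixed initial distribution $\beta$ of full support. To see this, adjoin a state whose only transition law is $\beta$, and apply Proposition 2.1 to that state.

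In statements about computation, the data are rational and have binary length $L$, and $m$ is part of the input. A listing algorithm is *output-polynomial* if its total time is polynomial in $L$ and the number of listed policies. It has *polynomial delay* if the time before the first output, between consecutive outputs, and after the last output is polynomial in $L$. We use the standard polynomial bounds for linear equations and linear programs [16]. In particular, $\phi_f$ is computable in polynomial time.

## 3. WEIGHTS OF OPTIMAL DETERMINISTIC STATIONARY POLICIES

Part (i) of the first lemma is the optimality principle of Schweitzer and Gavish [17].

LEMMA 3.1: *Let $f\in F$, and let $c$ be a weight.*

*(i) If $j\in S(f,i)$, then $W_f(i)\subset W_f(j)$.*

*(ii) Let $D$ be $f$-closed. Then $c$ serves all states of $D$ if and only if $f$ agrees on $D$ with a member of $O(c)$.*

PROOF: (i) The function $u=J_c-\langle c,\phi_f\rangle$ is nonnegative, and $u\ge P(f)u$ by (2.1). Hence $u(i)=0$ implies $u=0$ on $S(f,i)$.

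(ii) Policies that agree with $f$ on $D$ have the same values there, which proves sufficiency.

For necessity, take $g\in O(c)$, and let $h$ equal $f$ on $D$ and $g$ elsewhere. We have $J_c=\langle c,\phi_f\rangle$ on $D$ and $J_c=\langle c,\phi_g\rangle$ on $S$, so $P(h)J_c=J_c$. An ergodic set of $h$ either lies in $D$ and is ergodic for $f$, or avoids $D$ and is ergodic for $g$. In both cases $\langle c,\phi_h\rangle=J_c$ on that set. Therefore
$$\langle c,\phi_h\rangle=P^*(h)\langle c,\phi_h\rangle=P^*(h)J_c=J_c .\qquad ■$$

THEOREM 3.1: *A policy $f$ belongs to $G_k$ if and only if there are $h_1,\dots,h_k\in G_1$ and possibly empty sets $D_1,\dots,D_k$ covering $S$ such that, for each $l$, the set $D_l$ is $h_l$-closed and $f=h_l$ on $D_l$.*

PROOF: Given weights $c_1,\dots,c_k$ as in Definition 2.2, let $D_l$ be the set of states served by $c_l$. It is $f$-closed by Lemma 3.1(i), and Lemma 3.1(ii) provides $h_l$. Conversely, under the stated conditions each $D_l$ is $f$-closed. If $h_l\in O(c_l)$, then $c_l$ serves all of $D_l$. ■

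THEOREM 3.2: *If $\kappa=1$, then $G=G_1$. If $\kappa=2$, then $G=G_2$.*

PROOF: Suppose $\kappa\le2$, and fix $f\in G$. If $f$ has two ergodic sets, call them $E_1,E_2$. Otherwise call its ergodic set $E_1$, and let $E_2$ be an ergodic set of some policy that is disjoint from $E_1$. If there is no such set, put $E_2=E_1$. Pairwise disjoint ergodic sets of different policies are all ergodic for a single policy. Consequently, every ergodic set of every policy meets $E_1\cup E_2$.

The function $J_c$ is constant on any ergodic set of any policy, as one sees by applying (2.1) at the states where it is smallest on that set. Let $\gamma_l(c)$ be its value on $E_l$, and put $d(c)=\gamma_1(c)-\gamma_2(c)$. For $g\in F$, let $\lambda_g(i)$ be the probability that $P(g)$, started at $i$, ends in an ergodic set meeting $E_1$. By (2.1),
$$J_c(i)\ge\sum_jp^*_{ij}(g)J_c(j)=\gamma_2(c)+\lambda_g(i)d(c),$$
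with equality when $g\in O(c)$. Thus
$$J_c(i)=\gamma_2(c)+\max_{g\in F}\lambda_g(i)d(c). \tag{3.1}$$

Put $q_i=\lambda_f(i)$. When $E_l$ is ergodic for $f$, let $v_l$ be the value of $\phi_f$ on it, and let $W_l$ be the convex set of weights serving its states. By (3.1),
$$\begin{aligned}J_c(i)-\langle c,\phi_f(i)\rangle={}&q_i\{\gamma_1(c)-\langle c,v_1\rangle\}+(1-q_i)\{\gamma_2(c)-\langle c,v_2\rangle\}\\&+\max_{g\in F}(\lambda_g(i)-q_i)d(c),\end{aligned}$$
where the second term is omitted if $q_i=1$. All three terms are nonnegative. Hence $c$ serves $i$ exactly when it meets the following requirements:
$$\begin{array}{ll}c\in W_1\ \text{ if }q_i>0,&\qquad d(c)\ge0\ \text{ if }q_i>\min_g\lambda_g(i),\\[2pt] c\in W_2\ \text{ if }q_i<1,&\qquad d(c)\le0\ \text{ if }q_i<\max_g\lambda_g(i).\end{array} \tag{3.2}$$

If $q_i=1$, then $W_f(i)$ is $W_1$ or $W_1\cap\{d\ge0\}$. The sets that occur are nonempty and nested, so one weight $c_1$ serves all such states. This proves $f\in G_1$ when $f$ has one ergodic set.

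Suppose $f$ has two ergodic sets. In the same way, one weight $c_2$ serves all states with $q_i=0$. We are done unless $0<q_i<1$ for some $i$. In that case $W=W_1\cap W_2$ is nonempty. If $d$ vanishes at a point of $W$, that weight serves every state by (3.2).

Otherwise the continuous function $d$ has constant sign on the convex set $W$. Whenever $0<q_i<1$, the set $W_f(i)$ is a nonempty part of $W$ defined by sign conditions on $d$, so it equals $W$. Take any $c\in W$. If $d(c)>0$, then $c$ also serves the states with $q_i=1$, and the weights $c,c_2$ suffice. If $d(c)<0$, the weights $c,c_1$ suffice. ■

Let $\operatorname{dist}(f,g)$ be the number of states in which $f$ and $g$ differ. Policies at distance one are *neighbors*. A single change of action can create a new ergodic set, so $O(c)$ need not be a product of action sets. The next lemma is a sufficient substitute. A related induction on distance, for discounted models, appears in [15].

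LEMMA 3.2: *Let $f,g\in O(c)$ be distinct. There is a state $i$ with $f(i)\ne g(i)$ such that replacing $f(i)$ by $g(i)$ gives a member of $O(c)$.*

PROOF: Let $v_h$ be the $\alpha$-discounted value of $h\in F$ for the reward $\langle c,r\rangle$. We have $(1-\alpha)v_h\to\langle c,\phi_h\rangle$ as $\alpha\uparrow1$, and $F$ is finite. We may therefore fix $\alpha<1$ so that, for all $h,h'\in F$,
$$v_h\ge v_{h'}\quad\Longrightarrow\quad\langle c,\phi_h\rangle\ge\langle c,\phi_{h'}\rangle. \tag{3.3}$$
Recall the policy improvement identity
$$v_h-v_f=(I-\alpha P(h))^{-1}\Delta_h,\qquad\Delta_h=\langle c,r_h\rangle+\alpha P(h)v_f-v_f. \tag{3.4}$$
The inverse is nonnegative. The entry $\Delta_h(i)$ depends on $h$ only through $h(i)$, and it vanishes if $h(i)=f(i)$.

We use induction on $\operatorname{dist}(f,g)$, distance one being trivial. If $\Delta_g(i)\ge0$ at a state where $f$ and $g$ differ, then (3.3) and (3.4) show that this state has the required property.

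Otherwise (3.4) gives $v_g\le v_f$ and $v_g\ne v_f$. This alternative cannot also occur with $f$ and $g$ interchanged. So one action of $g$ can be changed to that of $f$, giving $h\in O(c)$ with $\operatorname{dist}(f,h)=\operatorname{dist}(f,g)-1$. Apply the induction hypothesis to $f,h$, noting that $h=g$ wherever $h\ne f$. ■

## 4. EXACT CHARACTERIZATION VIA SYSTEMS OF LINEAR INEQUALITIES

For $f\in F$ and $i\in S$, consider the following system in $x\in\mathbb R^m$ and $y_j,z_j$, $j\in S(i)$:
$$(R_i):\begin{cases}z_j\ge\sum_lp(l|j,a)z_l,&j\in S(i),\ a\in A(j),\\[2pt] z_j+y_j\ge\langle x,r(j,a)\rangle+\sum_lp(l|j,a)y_l,&j\in S(i),\ a\in A(j),\\[2pt] z_j=\langle x,\phi_f(j)\rangle,&j\in S(f,i),\\[2pt] x\ge\mathbf 1,\end{cases} \tag{4.1}$$
where $\mathbf 1=(1,\dots,1)$. By homogeneity, requiring $x\ge\mathbf 1$ instead of positivity does not affect solvability.

Wakuta's sufficient system $(T_i)$ imposes the equalities on all of $S(i)$. His necessary system $(S_i)$ does the same, but retains the inequalities only for $j\in S(f,i)$. His system $(S_0)$ is (4.1) with both $S(i)$ and $S(f,i)$ replaced by $S$.

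THEOREM 4.1: *For every finite VMDP and every $f\in F$, the following are equivalent:*

*(a) The policy $f$ is optimal.*

*(b) Each of $(R_1),\dots,(R_N)$ has a solution.*

*(c) For each $i$, the policy $f$ agrees on $S(f,i)$ with some $h\in F$ whose system $(S_0)$ has a solution.*

*The system $(S_0)$ of $f$ has a solution if and only if $f\in G_1$. If $\kappa=1$, this one system is necessary and sufficient for optimality. If $\kappa=2$, the solutions in (b) can be chosen with at most two different vectors $x$.*

PROOF: We show that a vector $x\ge\mathbf 1$ extends to a solution of $(R_i)$ exactly when $x\in W_f(i)$.

If $x\in W_f(i)$, take $z=J_x$ and $y$ from Proposition 2.2. The equalities hold by Lemma 3.1(i).

Conversely, take a solution and any $g\in F$. The set $S(i)$ is $g$-closed. On this set, iterating the first inequality gives $P^*(g)z\le z$. Multiplying the second by $P^*(g)$ gives $\langle x,\phi_g\rangle\le P^*(g)z$. Hence
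$$\langle x,\phi_g(i)\rangle\le z_i=\langle x,\phi_f(i)\rangle,$$
and $x\in W_f(i)$.

Proposition 2.1 now gives the equivalence of (a) and (b). The same argument on $S$ shows that the vectors $x$ occurring in solutions of $(S_0)$ form the set
$$C_f=\{x\ge\mathbf 1:\ f\in O(x)\}, \tag{4.2}$$
which is nonempty exactly when $f\in G_1$. Lemma 3.1, with $D=S(f,i)$, gives the equivalence of (a) and (c). The last two assertions follow from Theorem 3.2. ■

The counterexample in [20] shows that Wakuta's sufficient condition is not necessary. Changing one of its rewards shows that his necessary condition is not sufficient.

*Counterexample:* Let $S=\{1,2,3\}$. In each state one may stay, with rewards $(4,4)$, $(6,1)$, and $(5,5)$, respectively. In states 1 and 2 one may instead move to the next state, with reward $(0,0)$. Let $f$ always stay. With $y=0$, the vector $x=(1,1)$ solves $(S_1)$ and $(S_3)$, and $x=(4,1)$ solves $(S_2)$. Yet $\phi_f(1)=(4,4)$ is dominated by $(5,5)$.

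## 5. ENUMERATION ALGORITHM

We first arrange $G_1$ in a tree. For $f\in G_1$, let $c(f)$ be the lexicographically smallest point of the polyhedron $C_f$ in (4.2). It is found by $m$ successive linear programs over $(S_0)$. Their optimal sets are faces of the solution set of $(S_0)$, so all optimal values have polynomial length. Thus $c(f)$ is computable in polynomial time.

Fix a polynomial algorithm that returns a policy $\operatorname{opt}(c)\in O(c)$, and put $f_0=\operatorname{opt}(\mathbf 1)$. For rational $c\ge\mathbf 1$, put
$$c^{(k)}=c+2^{-k}(\mathbf 1-c),\qquad k=0,1,\dots,$$
and let $g_c$ be the first policy of the sequence $\operatorname{opt}(c^{(k)})$ that lies in $O(c)$.

LEMMA 5.1: *The policy $g_c$ exists and is computable in time polynomial in $L$ and the length of $c$. We have $g_{\mathbf 1}=f_0$. If $c\ne\mathbf 1$, then $c(g_c)$ is lexicographically smaller than $c$.*

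PROOF: If $h\notin O(c)$, then $\langle c,\phi_{h'}(i)-\phi_h(i)\rangle>0$ for some $h'\in F$ and $i\in S$. The numbers involved are rationals of polynomial length. Hence there is a polynomial bound $B$, independent of $h,h',i$, such that
$$\langle c,\phi_{h'}(i)-\phi_h(i)\rangle\ge2^{-B},\qquad|\langle\mathbf 1-c,\phi_{h'}(i)-\phi_h(i)\rangle|\le2^B.$$
It follows that $O(c^{(k)})\subset O(c)$ for $k>2B$. Membership in $O(c)$ is tested by comparing weighted values with those of $\operatorname{opt}(c)$. This proves the first assertion, and the second is immediate.

If $c\ne\mathbf 1$, then $\mathbf 1\le c^{(k)}\le c$ and $c^{(k)}\ne c$. For the selected $k$ we have $c^{(k)}\in C_{g_c}$, which proves the last assertion. ■

Let $f\in G_1\setminus\{f_0\}$ and $c=c(f)$. By Lemma 5.1, $f$ and $g_c$ are distinct members of $O(c)$. Apply Lemma 3.2 to them, using the smallest admissible state, and call the resulting neighbor $\sigma(f)$. It is computable in polynomial time.

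LEMMA 5.2: *The map $\sigma$ is the parent map of a tree with vertex set $G_1$ and root $f_0$.*

PROOF: Since $\sigma(f)\in O(c(f))$, the vector $c(\sigma(f))$ is lexicographically at most $c(f)$. If the two are equal, the target $g_{c(f)}$ is unchanged and the distance to it drops by one. Thus the pair
$$\big(c(f),\ \operatorname{dist}(f,g_{c(f)})\big)$$
strictly decreases in lexicographic order. As $G_1$ is finite, iteration of $\sigma$ must stop, and it can stop only at $f_0$. ■

### 5.1. Phase I

Order the neighbors of each policy by the changed state and the new action.

1. Start at $f=f_0$.
2. Scan the neighbors of $f$ for the next $h\ne f_0$ such that $(S_0)$ is solvable for $h$ and $\sigma(h)=f$. If there is one, move to $h$ and begin Step 2 there.
3. If the scan is exhausted and $f=f_0$, stop. If it is exhausted and $f\ne f_0$, move to $\sigma(f)$ and resume its scan just after $f$.

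Following the alternating output device of Uno [19], print a policy of even depth on first arrival, and a policy of odd depth on returning from it to its parent.

### 5.2. Phase II

Store the output of Phase I. For each pair $(g,h)\in G_1\times G_1$, form the following clauses in Boolean variables $\xi_i,\eta_i$:
$$\begin{array}{ll}\xi_i\vee\eta_i&\text{for all }i,\\ \neg\xi_i\vee\xi_j&\text{if }p(j|i,g(i))>0,\\ \neg\eta_i\vee\eta_j&\text{if }p(j|i,h(i))>0,\\ \neg\xi_i\vee\neg\eta_i&\text{if }g(i)\ne h(i).\end{array} \tag{5.1}$$
Branch successively on the variables $\xi_i$ with $g(i)\ne h(i)$, abandoning a branch as soon as (5.1) becomes unsatisfiable. A completed branch defines a policy $f$. Where $g$ and $h$ agree, $f$ takes their common action. Elsewhere it takes $g(i)$ if $\xi_i$ is true and $h(i)$ if not. Print and store $f$ unless it has been printed already.

THEOREM 5.1: *For every VMDP with rational data, the following hold.*

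*(i) Phase I lists $G_1$ without repetition, with polynomial delay and polynomial space.*

*(ii) Phases I and II together list $G_2$ without repetition in time $|G_1|^2|G_2|L^{O(1)}$. The $k$th policy is printed within time $k^3L^{O(1)}$.*

*In particular, (i) lists all optimal deterministic stationary policies if $\kappa=1$, and (ii) does so if $\kappa\le2$.*

PROOF: (i) Phase I traverses the tree of Lemma 5.2 in depth-first order. A policy has fewer than $\sum_i|A(i)|$ neighbors, so each move takes polynomial time. Between tests, only the current policy, the scan position, and the parity of the depth need to be kept. Any three consecutive moves contain two successive descents, two successive ascents, or a descent followed by an ascent. Each of these patterns produces an output, so the delay is polynomial.

(ii) The clauses (5.1) say that $\{i:\xi_i\}$ is $g$-closed, that $\{i:\eta_i\}$ is $h$-closed, that these sets cover $S$, and that $g=h$ on their intersection. By Theorem 3.1, the policies generated over all pairs are exactly those of $G_2$.

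Each clause has two literals, so satisfiability with some variables fixed is decidable in polynomial time [1]. Every retained branch can be completed, and different completed branches for the same pair give different policies. Hence each pair generates its policies without repetition and with polynomial delay. A search tree detects repetitions between different pairs in polynomial time per policy. This gives the total bound.

For $k\le|G_1|$, the bound on the $k$th output follows from (i). For $k>|G_1|$, each of the $|G_1|^2$ pairs has generated at most $k$ policies by the time of that output. The final assertion is Theorem 3.2. ■

*Remark 5.1:* The algorithm does not compute $\kappa$ and needs no nondegeneracy assumption. We do not claim polynomial delay or polynomial space for Phase II.

## 6. THE CASE OF THREE ERGODIC SETS

Let $\mathcal M$ be the class of VMDPs with rational data, two objectives, at most two actions per state, three absorbing states, and no cycle of possible transitions through any other state. Every such model has $\kappa=3$.

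A *switch system* consists of switches $1,\dots,n$ and sets $\Lambda_0(s),\Lambda_1(s)$ of switches, such that the arcs $s\to j$, $j\in\Lambda_0(s)\cup\Lambda_1(s)$, form an acyclic graph. The arcs need not respect the numbering. For $f:\{1,\dots,n\}\to\{0,1\}$, let $B_f(s)$ be the smallest set that contains $s$ and contains $\Lambda_{f(j)}(j)$ whenever it contains $j$.

A set of switches *fits the cut* $k\in\{0,\dots,n\}$ if, on that set, $f(j)=1$ for $j\le k$ and $f(j)=0$ for $j>k$. The set is *sorted* if it fits some cut. Equivalently, it contains no $j<l$ with $f(j)=0$ and $f(l)=1$.

LEMMA 6.1: *From a switch system one can construct in polynomial time a model in $\mathcal M$ with $n+3$ states whose deterministic stationary policies are the maps $f$ above. In this model, $f\in G_k$ if and only if there are $k$ cuts such that every $B_f(s)$ fits one of them. In particular, $f\in G$ if and only if every $B_f(s)$ is sorted, and $G_1$ consists of the $n+1$ maps for which the set of all switches is sorted.*

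PROOF: Take three absorbing states, each with one action, with rewards $(-1,-1)$, $(3,-1)$, and $(-1,3)$. For $u\in[-1,1]^2$, the *lottery* $u$ moves to the second with probability $(u_1+1)/4$, to the third with probability $(u_2+1)/4$, and otherwise to the first. Its expected average reward is $u$. Put
$$\tau_s=\frac{s}{n+1},\qquad\delta=\frac1{30n(n+1)}.$$
At switch $s$, action $a\in\{0,1\}$ earns reward zero. It moves to each member of $\Lambda_a(s)$ with probability $\delta$, plays the lottery $a\cdot(-\tau_s,1-\tau_s)$ with probability $1/2$, and otherwise plays the lottery $(0,0)$.

Normalize weights as $c=(1-t,t)$, $0<t<1$, and write $J_t$ for $J_c$. Backward induction on the acyclic graph gives $J_t(s)=\max_aQ_a(s,t)$, where
$$Q_a(s,t)=\frac a2(t-\tau_s)+\delta\sum_{j\in\Lambda_a(s)}J_t(j). \tag{6.1}$$
Each $J_t(j)$ is a maximum of functions $\langle c,u\rangle$, with $u$ in the triangle spanned by the absorbing rewards. So it is at most 3 in absolute value and has Lipschitz constant at most 4 in $t$. Therefore
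$$Q_1(s,t)-Q_0(s,t)=\tfrac12(t-\tau_s)+\varepsilon_s(t),$$
where $|\varepsilon_s|\le6n\delta<1/(4(n+1))$ and $\varepsilon_s$ has Lipschitz constant at most $8n\delta<1/2$. The difference is thus strictly increasing, and it has a zero $\theta_s$ with $|\theta_s-\tau_s|<1/(2(n+1))$. Setting $\theta_0=0$ and $\theta_{n+1}=1$, we have $\theta_0<\theta_1<\dots<\theta_{n+1}$.

The loss $D(s)=J_t(s)-\langle c,\phi_f(s)\rangle$ satisfies
$$D(s)=\{J_t(s)-Q_{f(s)}(s,t)\}+\delta\sum_{j\in\Lambda_{f(s)}(s)}D(j),$$
and all terms are nonnegative. Hence $c$ serves $s$ exactly when, for every $j\in B_f(s)$,
$$t\ge\theta_j\ \text{ if }f(j)=1,\qquad t\le\theta_j\ \text{ if }f(j)=0. \tag{6.2}$$
If $B_f(s)$ fits the cut $l$, every $t\in(\theta_l,\theta_{l+1})$ satisfies (6.2). Conversely, by (6.2), the union of the sets $B_f(s)$ over all switches served by one weight is sorted, so it fits one cut. Every weight serves the absorbing states, and the lemma follows. ■

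*Remark 6.1:* No bound like that of Theorem 3.2 holds for $\kappa=3$. Take $n=2k$, $\Lambda_0(2j)=\{2j-1\}$, and all other sets empty. Let $f$ be 1 on odd switches and 0 on even switches. Then $f$ is optimal, but $B_f(2j)$ fits only the cut $2j-1$. Thus $f$ needs $k=(N-3)/2$ weights.

LEMMA 6.2: *From a 3-CNF formula $\Psi$ one can construct in polynomial time a switch system, with $n$ linear in the number of variables and clauses, whose model has the following properties. If $\Psi$ is unsatisfiable, then $G=G_1$. If $\Psi$ is satisfiable, then $G_3\ne G_1$.*

PROOF: *Leaves and tests.* A leaf is a switch whose two sets are empty. We take *left* leaves $\bot$ and $X_\ell$, and *right* leaves $\top$ and $Y_\ell$, where $\ell$ ranges over the variables of $\Psi$ and their negations. A left leaf is *in place* if its value under $f$ is 1, and a right leaf is in place if its value is 0.

A *test* is a triple $(u,w,v)$ of leaves. It is passed if $f(u)=0$, or $w$ is in place, or $f(v)=1$. For each literal $\ell$, take the tests
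$$(\top,X_\ell,Y_\ell),\qquad(X_\ell,Y_\ell,\bot),\qquad(X_\ell,\bot,Y_{\neg\ell}). \tag{6.3}$$
For each clause $\ell_1\vee\ell_2\vee\ell_3$, take the test
$$(Y_{\ell_1},X_{\ell_2},X_{\ell_3}). \tag{6.4}$$

Suppose $f(\bot)=0$ and $f(\top)=1$. The first two tests in (6.3) then say that $f(Y_\ell)=1-f(X_\ell)$. Given this, the third says that $f(X_\ell)$ and $f(X_{\neg\ell})$ are not both 1, and (6.4) says that $f(X_\ell)=1$ for some literal of the clause. Thus $\Psi$ is satisfiable if and only if all tests can be passed with $f(\bot)=0$ and $f(\top)=1$.

*The other switches.* For each test $T=(u,w,v)$, add three switches as follows:

| Switch | $\Lambda_0$ | $\Lambda_1$ |
|---|---|---|
| $s_T$ | $\{\bot,u\}$ | $\{w\}$ if $w$ is right, otherwise $\emptyset$ |
| $s'_T$ | $\{w\}$ if $w$ is left, otherwise $\emptyset$ | $\{v,\top\}$ |
| $s''_T$ | $\{s_T,s'_T\}$ | $\{s_T,s'_T\}$ |

Let $U$ be the set of switches introduced so far. Add two more, $b$ and $b'$, with
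$$\Lambda_0(b)=\{\bot\},\qquad\Lambda_1(b)=\Lambda_0(b')=U,\qquad\Lambda_1(b')=\{\top\}.$$
The graph is acyclic. Number the switches in the following order, which is arbitrary within each group:
$$b<\bot<\{X_\ell\}<\{s_T\}<\{s'_T,s''_T\}<\{Y_\ell\}<\top<b'. \tag{6.5}$$

*Suppose $f\in G\setminus G_1$.* Since $B_f(b)$ and $B_f(b')$ are sorted, $f(b)=0$ implies $f(\bot)=0$, and $f(b')=1$ implies $f(\top)=1$.

Assume $f(b)=1$. Then $\{b\}\cup U$ is sorted. If $f(b')=0$, the set of all switches is sorted. If $f(b')=1$, then $f(\top)=1$, so $f$ is identically 1. Both cases contradict $f\notin G_1$. Hence $f(b)=0$, and symmetrically $f(b')=1$. It follows that $f(\bot)=0$ and $f(\top)=1$.

Consider a test $T=(u,w,v)$. If $f(s_T)=0$, then $\{\bot,u\}$ is sorted, so $f(u)=0$. If $f(s'_T)=1$, then $\{v,\top\}$ is sorted, so $f(v)=1$. In the remaining case, $f(s_T)=1$ and $f(s'_T)=0$, and the sorted set $B_f(s''_T)$ contains $s_T$, $s'_T$, and $w$. By (6.5), $w$ is in place. All tests are passed, so $\Psi$ is satisfiable.

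*Suppose $\Psi$ is satisfiable.* Give the leaves values that pass all tests with $f(\bot)=0$ and $f(\top)=1$. Put $f(b)=0$ and $f(b')=1$. For each test $T=(u,w,v)$, proceed as follows.

1. If $w$ is in place, give $s_T,s'_T,s''_T$ the values $1,0,0$. Then $B_f(s''_T)=\{s_T,s'_T,s''_T,w\}$ fits the cut just after the group $\{s_T\}$ in (6.5).
2. If $w$ is not in place and $f(u)=0$, give all three the value 0. The leaves reached are $\bot$, $u$, and also $w$ if it is left. All have value 0, so $B_f(s''_T)$ fits the cut 0.
3. Otherwise $w$ is not in place and $f(v)=1$. Give all three the value 1. The leaves reached are $v$, $\top$, and also $w$ if it is right. All have value 1, so $B_f(s''_T)$ fits the cut $n$.

The sets $B_f(s_T)$ and $B_f(s'_T)$ lie in $B_f(s''_T)$. If $s$ is a leaf, $b$, or $b'$, then $f$ is constant on $B_f(s)$. So three cuts suffice, and $f\in G_3$. Finally, $f\notin G_1$ because $f(\bot)=0$ and $f(\top)=1$. ■

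THEOREM 6.1: *For models in $\mathcal M$, the following hold.*

*(i) Deciding whether $G\ne G_1$ is NP-complete, even if the list $G_1$ is supplied with the model.*

*(ii) Unless P = NP, neither $G$ nor $G_3$ can be listed in output-polynomial time.*

*(iii) Under the exponential time hypothesis, $G$ cannot be listed in time $2^{o(N)}(L+|G|)^{O(1)}$.*

PROOF: (i) By Theorem 4.1, a member of $G\setminus G_1$ is a certificate that can be checked in polynomial time. Hardness follows from Lemmas 6.1 and 6.2, which also give the $n+1$ members of $G_1$ explicitly.

(ii) We use the stopping argument of Lawler, Lenstra, and Rinnooy Kan [11]. Run the supposed algorithm on the model for $\Psi$, for the polynomial time allowed for $n+1$ outputs. By Lemma 6.2, $\Psi$ is unsatisfiable exactly when the algorithm stops within this time with $n+1$ outputs. This would decide 3-SAT in polynomial time.

(iii) The same procedure would decide 3-SAT in time subexponential in the number of variables and clauses, because $N$ is linear in that number. By Impagliazzo, Paturi, and Zane [8], this contradicts the exponential time hypothesis. ■

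*Remark 6.2:* Testing every policy by Theorem 4.1 takes time $2^NL^{O(1)}$ on $\mathcal M$. Under the hypothesis in (iii), the linear order of this exponent cannot be improved, even if a polynomial factor in the output size is allowed.

## 7. A NUMERICAL EXAMPLE

Let $S=\{1,2,3\}$, with actions 1 and 2 in each state. States 1 and 2 are absorbing under both actions, and
$$r(1,1)=(4,0),\quad r(1,2)=(0,4),\quad r(2,1)=(5,1),\quad r(2,2)=(4,3).$$
In state 3 the rewards are zero. Action 1 moves to states 1 and 2 with equal probability, and action 2 moves to state 1. Thus $\kappa=2$. Write a policy as the word $f(1)f(2)f(3)$, and take $f_0=121$.

Phase I finds four policies:

| $f$ | Ratios $c_2/c_1$ with $f\in O(c)$ | $c(f)$ | $\sigma(f)$ |
|---|---|---|---|
| 111 | $(0,\frac12]$ | $(2,1)$ | 121 |
| 121 | $[\frac12,1]$ | $(1,1)$ | root |
| 221 | $[1,4]$ | $(1,1)$ | 121 |
| 222 | $[4,\infty)$ | $(1,4)$ | 221 |

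In Phase II, the pair $(222,111)$ with the closed sets $\{1,3\}$ and $\{2\}$ gives the policy 212. It needs $c_2/c_1\ge4$ in state 3 and $c_2/c_1\le\frac12$ in state 2, so no single weight serves both states. We obtain
$$G=\{111,\ 121,\ 221,\ 222,\ 212\}.$$

The other three policies can be excluded directly. From state 3, policies 112 and 122 have value $(4,0)$, which is dominated by $\phi_{121}(3)=(4,\frac32)$. Policy 211 has value $(\frac52,\frac52)$, which is dominated by the value $(3,\frac52)$ obtained by choosing between 121 and 221 with a fair coin.
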